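# A Universal, Nearly Optimal Cipher against Side-Channel Attacks by Publicly Interacting Probes with Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study source encryption with a symmetric key when the adversary consists of many parties. Each party observes the key and the ciphertext through its own side channel. The parties then hold a public discussion of any length, designed with knowledge of the cipher. We assume that the side channels have independent noise and belong to a family fixed before the cipher. For deterministic ciphers whose ciphertext is as long as the compressed plaintext, we determine the least possible distinguishing advantage at finite length, up to a small additive term and a logarithmic shift of a threshold. It is the probability that some party's remaining uncertainty about the key and ciphertext falls below the plaintext length. One non-explicit cipher attains this bound against all such attacks at once. For a key split into independent memoryless parts, watched by rate-limited interactive probes, we deduce the single-letter secure rate region up to its boundary, with a strong converse. We also obtain the capacity of split-state storage under memoryless noisy and rate-limited interactive leakage.

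## I. Introduction

A cryptographic device can be measured in several places and by several instruments. The attackers can compare their readings, look at the ciphertext, and decide accordingly what to measure or report next. A security theorem for one fixed pattern of attack says little about the others. One would like a single rule that decides which attacks can be resisted, and a single cipher that resists them all.

Oohama and Santoso [1] gave a general framework for source encryption under side-channel attacks, building on [2], [3]. Their adversary has one probe, which sends one rate-limited description of a noisy copy of the key without seeing the ciphertext. They describe the secure rates through the one helper problem of Ahlswede and Körner [4] and Wyner [5]. Later papers treat universal coding [6] and, without a side channel, the ordinary mutual information criterion [7].

Adaptive leakage from separate memories has been studied in cryptography, for storage by Davì, Dziembowski and Venturi [8] and for leakage after encryption by Halevi and Lin [9]. These works use two-source extractors [10], and their leakage functions see the memories without noise. Brian et al. [11] reduce noisy leakage to bounded leakage. That reduction does not capture the gain from imposing both restrictions together.

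In this paper we allow any number of parties, adaptively chosen measurements, and any public discussion. Suppose there are $N$ plaintexts. For a uniform plaintext, let $\imath_j$ be the conditional self-information of the pair (key, ciphertext) given everything that party $j$ knows at the end. Our main result, Theorems 1 and 2, is

$$
\text{least possible advantage}\ \approx\ \Pr\Big\{\min_j \imath_j<\log N\Big\}.
$$

For memoryless side channels of block length $n$, the upper and lower bounds differ by a shift of $O(\log n)$ in the threshold and an additive $O(1/n)$. The right side does not involve the cipher. Security is thus reduced to a source coding problem for every attack in the model. We solve that problem for split keys and for split-state storage in Theorems 3 and 4. When the ciphertext is public, the defender loses the benefit of the rate limit at exactly one probe.

The main lemma bounds from below the probability of every transcript under every plaintext. One-sided estimates of this kind appear in Patarin's technique [12] and in the relative discrepancy method [13]. A union bound over protocols, in the manner of [8], [14], does not reach our threshold, because it also counts the many ways of processing noise. We instead replace each party's likelihood by a sampled one, following Maurey's empirical method [15]. The sample size is chosen separately at each level of the posterior probability, and the resulting level sets are few enough to count by Warren's theorem [16].

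Our cipher is a random table of exponential size. We do not treat private links between the attackers, or leakage from the plaintext or the internal values of the cipher. Remark 1 shows that independence of the noise cannot be dropped.

## II. Problem Formulation

### A. Preliminaries

All alphabets are finite and logarithms are natural. We write $h$ for the binary entropy function and $d(P,P')=\frac12\|P-P'\|_1$. An expression such as $Q(S|Z,T)$ is a conditional probability mass function evaluated at random arguments.

### B. Basic System Description

*Source coding with encryption:* A source code $\phi$ maps a discrete memoryless source $X^n$ onto $N\ge2$ values, which we identify with $\mathbb Z_N$. The key $K\sim p_K$ takes values in $\mathcal K$ and is independent of the source. By the decoding condition and Property 2 of [1], every scheme in that framework has the form

$$
C=\pi_K(x),\qquad x=\phi(X^n),
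$$

where each $\pi_k$ is a permutation of $\mathbb Z_N$. We call $\pi=\{\pi_k\}$ a *cipher* and $x$ the *plaintext*.

The decoding error depends only on the source code. If $\frac1n\log N\to R$, it can be made to vanish when $R>H(X)$, and it tends to one when $R<H(X)$. We therefore concentrate on security.

The *state* is $S=(K,C)\in\mathcal S:=\mathcal K\times\mathbb Z_N$. Set $F_x:=\{(k,\pi_k(x)):k\in\mathcal K\}$ and $Q(k,c):=p_K(k)/N$. The sets $F_x$ partition $\mathcal S$. The law $P_x$ of the state under plaintext $x$ satisfies

$$
P_x(s)=NQ(s)\mathbf 1\{s\in F_x\},\qquad \frac1N\sum_xP_x=Q. \tag{1}
$$

The second identity is the property behind [1, Lemma 1]. Note that $Q$ is the same for all ciphers.

*Side-channel attacks by several parties:* There are $L$ parties. Party $j$ obtains a private record $Z_j\in\mathcal Z$, and all parties see a transcript $T$. Each record $z$ has a likelihood function $\ell_z:\mathcal S\to[0,\infty)$. An *attack* $\mathcal A$ is any conditional law of the form

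$$
\Pr\{Z_1=z_1,\dots,Z_L=z_L,\ T=\tau\mid S=s\}=\prod_{j=1}^L g_j(z_j,\tau)\,\ell_{z_j}(s), \tag{2}
$$

with nonnegative functions $g_j$. We also write $P_x$ and $Q$ for the resulting laws of $(S,Z_1,\dots,Z_L,T)$.

Every public discussion among parties with independent measurement noise has this form. The record $z$ lists the channels that a party used and their outputs, and $\ell_z(s)$ is the product of the transition probabilities. The factor $g_j$ is the probability of that party's own choices and messages. Public coins are included in $T$. A party may choose each measurement according to its earlier outputs and the discussion so far. It may see all, part or none of the ciphertext.

*Size of a model:* A *model* consists of $\mathcal K,N,L,\mathcal Z$ and the quantities $p_K(k)$ and $\ell_z(s)$. We allow these quantities to be polynomials in an unknown parameter $\vartheta\in\mathbb R^v$. The model has *size* $b\ge4$ if

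$$
\log|\mathcal S|,\quad \log|\mathcal Z|,\quad L,\quad v,\quad\text{and all the degrees}
$$

are at most $b$. For example, with fixed alphabets, a fixed number of parties and $\log N=O(n)$, all memoryless keys and all memoryless side channels of block length $n$ form one model of size $O(n)$.

The model is fixed first, then the cipher, and then the parameter and the attack.

### C. Security Criterion and Problem Set Up

**Definition 1.** At the end of an attack, each party $j$ decides from $(Z_j,T)$ whether to raise an alarm. The *advantage* is

$$
\mathrm{Adv}(\pi,\mathcal A):=\max\big[P_x\{\text{some alarm}\}-P_{x'}\{\text{some alarm}\}\big],
$$

where the maximum is over plaintexts $x,x'$ and over the alarm rules.

In particular, the advantage bounds the variational distance between the laws of any one party's view under two plaintexts.

The criterion of [1] for a view $V$ is the maximum of $I(\overline X;V)$ over all laws of a plaintext $\overline X$. The following standard property, proved in Appendix A, connects the two criteria.

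**Property 1.** If the laws of $V$ under any two of the $N$ plaintexts are within variational distance $\delta\le1/2$, then $\max I(\overline X;V)\le\delta\log N+h(\delta)$.

**Definition 2.** The *exposure function* of an attack is

$$
\Lambda_{\mathcal A}(r):=Q\Big\{\min_j\imath_j<r\Big\},\qquad \imath_j:=\log\frac1{Q(S|Z_j,T)}.
$$

## III. Direct Coding Theorem

### A. Coding Scheme

We use the cipher $\pi^f_k(x):=x+f(k)$, where $f:\mathcal K\to\mathbb Z_N$. A *threshold set of order $t$* is a set of the form

$$
\Big\{s=(k,c):\ p_K(k)\prod_{j=1}^L\sum_{i=1}^t\omega_{ji}\,\ell_{z_{ji}}(s)>1\Big\}, \tag{3}
$$

for some parameter $\vartheta$, records $z_{ji}$ and real weights $\omega_{ji}$.

We call $f$ *regular* if, for all integers $t\ge1$ and $J\ge2$, all plaintexts $x$, and every intersection $H$ of $J$ threshold sets of order $t$,

$$
|H\cap F_x|\ge\Big(1-\frac1J\Big)\frac{|H|}N-4b^2J^2t. \tag{4}
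$$

**Lemma 1.** In a model of size $b$, a uniformly random $f$ is regular with probability at least $1-e^{-b}$.

The proof is in Appendix B.

### B. Security Analysis

The next lemma is the main step. Its proof is in Appendix C.

**Lemma 2.** Let $f$ be regular, $0<\beta\le1$, and $J\ge2$ an integer. For any parameter and any attack, let $\mathcal G$ be the event that $Q(S|Z_j,T)\le\beta$ for all $j$. Then, for every plaintext $x$ and transcript $\tau$,

$$
P_x\{T=\tau\}\ \ge\ Q\{T=\tau,\ \mathcal G\}-\Big(\frac5J+16b^4J^7N\beta\Big)Q\{T=\tau\}.
$$

**Theorem 1.** Let $f$ be regular for a model of size $b$. For every parameter, every attack $\mathcal A$ of the form (2), and every integer $J\ge2$,

$$
\mathrm{Adv}(\pi^f,\mathcal A)\le\Lambda_{\mathcal A}\big(\log N+\log(32b^6J^9)\big)+\frac7J.
$$

*Proof:* Fix $x,x'$ and the alarm rules. Let $B$ be the least index of a party that raises an alarm, with $B=0$ if there is none. The indicator of each event $\{B=i\}$ is a product over $j$ of functions of $(Z_j,T)$. Hence the attack with transcript $(T,B)$ also has the form (2).

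Apply Lemma 2 to this attack with $\beta=(16b^4J^8N)^{-1}$, and let $\mathcal G'$ be the corresponding event. Sum the bound for $x$ over the transcripts with $B=0$, and the bound for $x'$ over the others. This gives

$$
P_x\{B=0\}+P_{x'}\{B\ne0\}\ge Q(\mathcal G')-6/J,
$$

that is,

$$
P_x\{B\ne0\}-P_{x'}\{B\ne0\}\le1-Q(\mathcal G')+6/J. \tag{5}
$$

Set $\alpha=(2b^2J)^{-1}$. For every $j$,

$$
Q(S|Z_j,T,B)\le\frac{Q(S|Z_j,T)}{Q(B|Z_j,T)},\qquad Q\{Q(B|Z_j,T)<\alpha\}\le(L+1)\alpha.
$$

Since $L(L+1)\alpha\le1/J$, it follows that

$$
1-Q(\mathcal G')\le\Lambda_{\mathcal A}\Big(\log\frac1{\alpha\beta}\Big)+\frac1J.
$$

Substituting this in (5) proves the theorem. ∎

## IV. Converse Theorem

**Theorem 2.** In a model of size $b$, every cipher $\pi$, every attack $\mathcal A$ and every integer $J\ge2$ satisfy

$$
\mathrm{Adv}(\pi,\mathcal A)\ge\Lambda_{\mathcal A}\big(\log N-\log(bJ)\big)-\frac1J.
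$$

*Proof:* Party $j$ lists the states $s$ with $Q(s|Z_j,T)>bJ/N$. There are at most $N/(bJ)$ of them. To test a plaintext $x$, it raises an alarm if its list meets $F_x$.

Draw $x$ and $x'$ independently and uniformly. If the plaintext is $x$, an alarm is raised whenever some list contains $S$. By (1), this has average probability $\Lambda_{\mathcal A}(\log N-\log(bJ))$. If the plaintext is $x'$, the lists are independent of $x$, so the average probability of an alarm is at most $L/(bJ)\le1/J$. Some pair $(x,x')$ does at least as well as the average. ∎

The gap between the two theorems is closed by a logarithmic amount of extra key.

**Corollary 1.** Append to the key an independent part, uniform on at least $32b^7J^{10}$ values, on which no $\ell_z$ depends. Suppose that the enlarged model has size $b$, and let $f$ be regular for it. Then, for every parameter, every attack $\mathcal A$ and every cipher $\pi$ that uses the original key,

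$$
\mathrm{Adv}(\pi^f,\mathcal A)\le\mathrm{Adv}(\pi,\mathcal A)+8/J.
$$

*Proof:* The extra part increases every $\imath_j$ by at least $\log(32b^7J^{10})$. Apply Theorem 1 to the enlarged model and Theorem 2 to the original one. ∎

For $b=O(n)$ and $J=n$, the extra part has $17\log n+O(1)$ nats.

**Remark 1.** Theorem 1 fails for dependent noise, as the instance hiding method of Beaver and Feigenbaum [18] shows. Let the key be uniform and embed $\mathcal S$ in $\{0,1\}^D$, where $D=\lceil\log_2|\mathcal S|\rceil$. Take $L=D+1$ and a prime field $\mathbb F$ with $L<|\mathbb F|\le2L$. Party $j$ observes $S+jV$ and $V_j$. Here $V$ is uniform on $\mathbb F^D$, and independently $(V_1,\dots,V_L)$ is uniform subject to having sum zero.

Let $u$ be the multilinear polynomial that equals the indicator of $F_x$ on $\{0,1\}^D$. By interpolation, $u(S)=\sum_j\lambda_ju(S+jV)$ for constants $\lambda_j$. Party $j$ announces $\lambda_ju(S+jV)+V_j$. The announcements sum to $u(S)$, so the advantage is one for every cipher. However, the law of each party's view depends on $S$ only through $u(S)$. Hence $\imath_j\ge\log|\mathcal K|$, which can be far larger than $\log N$.

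## V. Strong Converse Theorems for Split Keys and Storage

### A. Encryption with a Split Key

Let the key be $(K_1^n,\dots,K_m^n)$, where $m$ is fixed and the parts are independent memoryless sources with laws $p_1,\dots,p_m$. Probe $j$ observes the output $Z_j^n$ of a memoryless channel $W_j$ with input $K_j^n$. The channels are independent. The eavesdropper, numbered $0$, observes $C$.

The parties write bits on a public board, in any number of rounds. The board and the public coins determine who writes next and when the discussion ends. On every run, party $j$ writes at most $nR_j/\log2$ bits, where $R_0\in[0,\infty]$ and $R_1,\dots,R_m>0$. Private coins can be made public without reducing the leakage, so we omit them.

Let $\Delta^{(n)}$ be the supremum of $I(\overline X;C,T)$ over these protocols and all plaintext laws. For $m=1$ and $R_0=0$, this is the criterion of [1]. For $R_0=\infty$, all leakage may be chosen after the ciphertext is seen, as in [9].

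Define

$$
G_j:=\min\{H(K_j|U):\ U\leftrightarrow Z_j\leftrightarrow K_j,\ I(U;Z_j)\le R_j\},\qquad G:=\sum_{j=1}^mG_j,
$$

$$
\Gamma:=\min_{1\le j\le m}\Big[H(K_j|Z_j)+\sum_{i\ne j}G_i\Big].
$$

It suffices to take $|\mathcal U|\le|\mathcal Z_j|+1$. We have $\Gamma\le G$.

**Theorem 3.** Consider the split-key system with $\frac1n\log N\to R>0$.

a) There is a sequence of ciphers, depending only on $N$ and the alphabets, for which $\Delta^{(n)}\to0$ exponentially whenever $R<G$ and $\min\{R,R_0\}<\Gamma$.

b) If $R>G$ or $\min\{R,R_0\}>\Gamma$, every sequence of ciphers has $\liminf\Delta^{(n)}/n>0$.

The proofs are in Appendices D and E. Up to boundary points, the reliable and secure rate region is therefore

$$
H(X)<R<\begin{cases}G,&R_0<\Gamma,\\ \Gamma,&R_0>\Gamma.\end{cases}
$$

It is the same for every fixed error bound in $(0,1)$ and every fixed positive leakage bound.

For example, take uniform binary parts, binary symmetric channels with crossover probability $p$, and $R_j=\log2-h(a)$ with $0\le a<1/2$. Mrs. Gerber's lemma gives $G_j=h(p(1-a)+a(1-p))$. With a public ciphertext, the supremum of the secure rates is $h(p)+(m-1)G_1$.

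**Remark 2.** For $m=1$, $R_0=0$ and $H(K_1|Z_1)>0$, Theorem 3 gives the region stated in [1]. We do not use [1, Proposition 3], which cannot hold in its stated generality. If the side channel is noiseless, the adversary can store the first symbol of the hashed key, and the entropy deficit bounded there does not vanish.

### B. Split-State Storage

A *storage code* assigns to each of $N$ messages a law on $\mathcal K_1^n\times\dots\times\mathcal K_m^n$, where $\mathcal K_j$ is the input alphabet of $W_j$. The laws have disjoint supports, so the message can be recovered. They are otherwise arbitrary. The $m$ probes act as above, with rates $R_j>0$, and there is no ciphertext. Now $\Delta^{(n)}$ denotes the supremum of $I(\overline X;T)$.

**Theorem 4.** Let $C_{\rm st}:=\sup_{p_1,\dots,p_m}\Gamma$.

a) If $0<R<C_{\rm st}$, there are storage codes with $N\ge e^{nR}$ for which $\Delta^{(n)}\to0$ exponentially.

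b) If $R>C_{\rm st}$, every sequence of storage codes with $N\ge e^{nR}$ has $\liminf\Delta^{(n)}/n>0$.

The proof is in Appendix F. When all $R_j$ are large, $C_{\rm st}=\sum_j\max_{p_j}H(K_j|Z_j)$. This is Wyner's secrecy capacity [19] for a noiseless main channel. For two noiseless binary memories with $R_1=R_2\le\log2$, it is $\log2-R_1$, the rate given by optimal two-source extractors.

## Appendix

### A. Proof of Property 1

The law of $(\overline X,V)$ is within distance $\delta$ of that of an independent pair $(X',V')$ in which $X'$ has the law of $\overline X$. Couple the two pairs so that the indicator $E$ of their disagreement has mean at most $\delta$. Then

$$
\begin{aligned}
H(\overline X)=H(X'|V')&\le H(E)+H(X'|V',E)\\
&\le h(\delta)+\delta\log N+\Pr\{E=0\}H(\overline X|V,E=0).
\end{aligned}
$$

The last term is at most $H(\overline X|V)$. ∎

### B. Proof of Lemma 1

We use Warren's bound [16] in the form given in [17]. For $M\ge r$ real polynomials of degree at most $D\ge1$ in $r$ variables, the vector of their signs in $\{-,0,+\}^M$ takes at most $(8eDM/r)^r$ values. The weaker bound $(8eDM)^r$ also holds, trivially, for $M<r$.

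Fix the records in (3). The set is then determined by the signs of $|\mathcal S|\le e^b$ polynomials in $(\vartheta,\omega)$. There are at most $v+Lt\le2bt$ variables, and the degrees are at most $b+L(b+1)\le2b^2$. So the number of threshold sets of order $t$ is at most

$$
|\mathcal Z|^{Lt}\,(16e\,b^2e^b)^{2bt}\le e^{7b^2t}.
$$

There are at most $e^{7b^2tJ}$ intersections of $J$ such sets.

For fixed $H$ and $x$, the quantity

$$
|H\cap F_x|=\sum_k\mathbf 1\{(k,x+f(k))\in H\}
$$

is a sum of independent Bernoulli variables with total mean $\lambda=|H|/N$. By the Chernoff bound, it is smaller than $\lambda-\sqrt{2\lambda y}$ with probability at most $e^{-y}$. Take $y=8b^2tJ$. Since $\sqrt{2\lambda y}\le\lambda/J+Jy/2$, inequality (4) fails with probability at most $e^{-y}$. The total failure probability is at most

$$
N\sum_{t,J\ge1}e^{-b^2tJ}\le2e^{b-b^2}\le e^{-b}.\qquad∎
$$

### C. Proof of Lemma 2

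We may assume $Q(\tau):=Q\{T=\tau\}>0$. Set

$$
\mu(s):=Q\{S=s|T=\tau\},\qquad \nu(s):=Q\{S=s,\ \mathcal G\,|\,T=\tau\},
$$

$$
q_j(z):=Q\{Z_j=z|T=\tau\},\qquad \mu_j(s|z):=Q\{S=s|Z_j=z,T=\tau\}.
$$

By (1), $P_x\{T=\tau\}=NQ(\tau)\mu(F_x)$. We must therefore show that

$$
N\mu(F_x)\ge\nu(\mathcal S)-5/J-16b^4J^7N\beta. \tag{6}
$$

Note that $\nu(s)\le\mu(s)$ and

$$
\nu(s)\le\sum_zq_1(z)\mu_1(s|z)\mathbf 1\{\mu_1(s|z)\le\beta\}\le\beta. \tag{7}
$$

Put $w_j(s):=\sum_zg_j(z,\tau)\ell_z(s)$. By (2),

$$
\mu(s)=\frac{Q(s)}{Q(\tau)}\prod_jw_j(s).
$$

If $\mu(s)>0$, the records are independent given $(s,\tau)$, with laws

$$
\frac{g_j(z,\tau)\ell_z(s)}{w_j(s)}=\frac{q_j(z)\mu_j(s|z)}{\mu(s)}. \tag{8}
$$

Both sides are zero when $q_j(z)=0$. Consequently $\nu(s)=\mu(s)\prod_j\gamma_j(s)$, where $\gamma_j(s)$ is the probability of $\{z:\mu_j(s|z)\le\beta\}$ under (8).

*Step 1: A sampled posterior.* Draw $z_{ji}\sim q_j$ independently for $j\le L$ and $i\le t$. Define

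$$
\hat\mu_t(s):=\frac{Q(s)}{Q(\tau)}\prod_{j=1}^L\frac1t\sum_{i=1}^t\frac{g_j(z_{ji},\tau)}{q_j(z_{ji})}\,\ell_{z_{ji}}(s).
$$

For every $u>0$, the set $\{s:\hat\mu_t(s)>u\}$ is a threshold set of order $t$. The $L$ factors are independent, and the $j$th has mean at most $w_j(s)$. Thus

$$
\mathbf E\,\hat\mu_t(s)\le\mu(s)\qquad\text{for all }s. \tag{9}
$$

Now let $\mu(s)>0$. By (8), $\hat\mu_t(s)\ge\mu(s)\prod_jY_j$, where

$$
Y_j:=\frac1t\sum_{i=1}^t\frac{\mu_j(s|z_{ji})}{\mu(s)}\mathbf 1\{\mu_j(s|z_{ji})\le\beta\}.
$$

The $Y_j$ are independent and have means $\gamma_j(s)\le1$. Each of the $t$ terms averaged in $Y_j$ lies in $[0,\beta/\mu(s)]$, so $\operatorname{Var}Y_j\le\xi:=\beta/(t\mu(s))$. If $L\xi\le1$, then

$$
\operatorname{Var}\prod_jY_j\le\prod_j(\gamma_j(s)^2+\xi)-\prod_j\gamma_j(s)^2\le(1+\xi)^L-1\le2L\xi.
$$

In that case Chebyshev's inequality gives

$$
\Pr\{\hat\mu_t(s)\le\nu(s)-\mu(s)/J\}\le2L\xi J^2. \tag{10}
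$$

*Step 2: Random level sets.* For $0<u\le\beta$, set

$$
t(u):=\lceil2LJ^4\beta/u\rceil.
$$

Let $H_u$ be the intersection of $J$ independent copies of $\{s:\hat\mu_{t(u)}(s)>u\}$. By (9) and Markov's inequality,

$$
\int_0^\beta\Pr\{s\in H_u\}\,du\le\int_0^\infty\min\Big\{1,\Big(\frac{\mu(s)}u\Big)^J\Big\}\,du=\frac J{J-1}\,\mu(s). \tag{11}
$$

In the other direction, suppose that $0<u\le\nu(s)-\mu(s)/J$. Then $\mu(s)\ge u$, so $\xi\le1/(2LJ^4)$ for $t=t(u)$. By (10), each copy misses $s$ with probability at most $1/J^2$. Hence $\Pr\{s\in H_u\}\ge1-1/J$.

Put $u_0:=\beta/(J|\mathcal S|)$. Using (7), we obtain

$$
\begin{aligned}
\int_{u_0}^\beta\mathbf E|H_u|\,du&\ge\Big(1-\frac1J\Big)\sum_s\Big(\nu(s)-\frac{\mu(s)}J-u_0\Big)\\
&\ge\nu(\mathcal S)-\frac3J.
\end{aligned}\tag{12}
$$

Since $t(u)\le4LJ^4\beta/u$, we also have

$$
\int_{u_0}^\beta t(u)\,du\le4LJ^4\beta\log(J|\mathcal S|)\le4b^2J^5\beta. \tag{13}
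$$

*Step 3: Use of regularity.* We have

$$
\begin{aligned}
N\mu(F_x)&\overset{\rm(a)}\ge\Big(1-\frac1J\Big)N\int_{u_0}^\beta\mathbf E|H_u\cap F_x|\,du\\
&\overset{\rm(b)}\ge\Big(1-\frac1J\Big)^2\int_{u_0}^\beta\mathbf E|H_u|\,du-4b^2J^2N\int_{u_0}^\beta t(u)\,du\\
&\overset{\rm(c)}\ge\nu(\mathcal S)-\frac5J-16b^4J^7N\beta.
\end{aligned}
$$

For (a), sum (11) over $s\in F_x$. For (b), apply (4), which holds for every realization of $H_u$. For (c), use (12), (13) and $\nu(\mathcal S)\le1$. This proves (6). ∎

### D. Proof of Theorem 3, Part a)

We use Oohama's exponential strong converse [20, Theorem 3 and Property 4]. If $0\le R'<G_j$, there is $F>0$ with the following property. Any decoder that receives separate encodings of $Z_j^n$ and $K_j^n$, taking at most $e^{nR_j}$ and $e^{nR'}$ values respectively, recovers $K_j^n$ with probability at most $5e^{-nF}$.

All split-key systems on the given alphabets form one model with $L=m+1$ and $b=O(n)$. Its parameter lists the entries of the $p_j$ and $W_j$. Choose $f$ regular for this model.

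Fix a protocol. The observations that lead to a transcript $\tau$, coins included, form a product set $A_0(\tau)\times\dots\times A_m(\tau)$. Under $Q$, the ciphertext and the pairs $(K_i^n,Z_i^n)$ are independent. Set

$$
\kappa_0:=\log|A_0(T)|,\qquad \kappa_i:=-\log Q\big(K_i^n\,\big|\,Z_i^n\in A_i(\tau)\big)\Big|_{\tau=T}\quad(i\ge1).
$$

Then

$$
\imath_0=\sum_{i=1}^m\kappa_i,\qquad \imath_j=\kappa_0-\log Q(K_j^n|Z_j^n)+\sum_{1\le i\le m,\ i\ne j}\kappa_i\quad(j\ge1). \tag{14}
$$

Fix $\delta>0$. We claim that each of the following inequalities fails with exponentially small probability, uniformly over protocols:

$$
\kappa_0\ge\log N-n\min\{R,R_0\}-n\delta, \tag{15}
$$

$$
\kappa_i\ge n(G_i-\delta), \tag{16}
$$

$$
-\log Q(K_j^n|Z_j^n)\ge n(H(K_j|Z_j)-\delta). \tag{17}
$$

For (17), this is the Chernoff bound. For the other two, fix the coins and all observations except that of party $i$. This leaves the joint law of party $i$'s observation and its part of the state unchanged. The transcript is now determined by the bits of party $i$. It is therefore a function of that party's observation with at most $e^{nR_i}$ values, and the preimage of each value $\tau$ is $A_i(\tau)$.

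If $R_0\ge R$, then (15) is trivial for large $n$. Otherwise the preimages with fewer than $Ne^{-n(R_0+\delta)}$ elements have total probability at most $e^{-n\delta}$.

If $G_i\le\delta$, then (16) is trivial. Otherwise its failure means that $K_i^n$ lies in a list of at most $e^{n(G_i-\delta)}$ sequences determined by $T$. Assign the key sequences at random to $\lfloor e^{n(G_i-\delta/2)}\rfloor$ bins. For large $n$, a given member of a list is the only member in its bin with probability at least $1/2$. Oohama's theorem now bounds the probability that (16) fails by $10e^{-nF}$ for some $F>0$. This proves the claim.

By (14)–(17), outside an event of exponentially small probability,

$$
\imath_0\ge n(G-m\delta),\qquad \imath_j\ge\log N+n\big(\Gamma-\min\{R,R_0\}-(m+1)\delta\big).
$$

If $\delta$ is small enough and $n$ is large, both bounds exceed $\log N+n\delta$. Apply Theorem 1 with $J=\lceil e^{n\delta/10}\rceil$. For some $E>0$ and all large $n$, we obtain

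$$
\sup_{\mathcal A}\mathrm{Adv}(\pi^f,\mathcal A)\le e^{-nE}. \tag{18}
$$

Property 1, applied to the view $(C,T)$, completes the proof. ∎

### E. Proof of Theorem 3, Part b)

We need two lemmas, which also serve for storage. The first is a version of the direct part of [4], [5] for individual input sequences. Its proof uses rejection sampling, as in [21].

**Lemma 3.** Fix $j$, $p_j$ and $\delta>0$. There is an open neighborhood $\mathcal O_j$ of $p_j$ for which the following lists contain the input $k^n$ with probability tending to one, uniformly over $k^n$ with type in $\mathcal O_j$:

1. a list of size at most $e^{n(G_j+\delta)}$, computed from public coins and a message of rate at most $R_j$ from probe $j$;
2. a list of size at most $e^{n(H(K_j|Z_j)+\delta)}$, computed from $Z_j^n$.

*Proof:* We drop the index from $K_j$ and $Z_j$. Erasing an optimal $U$ with small probability gives a test channel $V(u|z)$ with $I(U;Z)<R_j$ and $H(K|U)<G_j+\delta$. Choose strictly positive laws $q(u)$ and $q(k|u)$, close to the true ones, and a number $R'$ such that

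$$
\mathbf E\log\frac{V(U|Z)}{q(U)}<R'<R_j,\qquad \mathbf E\log\frac1{q(K|U)}<G_j+\delta.
$$

Both expectations are finite linear functions of the input law. So the inequalities hold with a uniform margin in a neighborhood $\mathcal O_j$. For an input of such a type and $U^n\sim V^n(\cdot|Z^n)$, Chebyshev's inequality shows that

$$
V^n(U^n|Z^n)\le e^{nR'}q^n(U^n),\qquad q^n(k^n|U^n)\ge e^{-n(G_j+\delta)} \tag{19}
$$

with probability $1-o(1)$, uniformly in $k^n$.

Let the public coins supply $2^{\lfloor nR_j/\log2\rfloor}$ independent samples from $q^n$. The probe accepts a sample $u^n$ with probability $\min\{1,e^{-nR'}V^n(u^n|Z^n)/q^n(u^n)\}$. It sends the index of the first accepted sample, or an arbitrary index if there is none. Put

$$
a(z^n):=\sum_{u^n}\min\{V^n(u^n|z^n),\,e^{nR'}q^n(u^n)\}.
$$

Each trial succeeds with probability $e^{-nR'}a(Z^n)$. The accepted sample has a law within distance $1-a(Z^n)$ of $V^n(\cdot|Z^n)$. By the first inequality in (19), $a(Z^n)\to1$ in probability. The selected sample therefore satisfies the second inequality with probability $1-o(1)$, and that inequality defines the first list.

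For the second list, take $U=Z$, omit the sampling, and shrink $\mathcal O_j$ if necessary. ∎

**Lemma 4.** Suppose that, for a uniform plaintext, some party obtains a list of at most $Ne^{-2n\delta}$ plaintexts that contains the true one with probability at least $\alpha$. Suppose that this party is the eavesdropper, or a probe $j$ with $R_j\ge\delta$ that has not yet written. Then

$$
\Delta^{(n)}\ge(\alpha-e^{-n\delta})n\delta-2\log2.
$$

*Proof:* Draw a codebook of $2^{\lfloor n\delta/\log2\rfloor}$ independent uniform plaintexts, and use one of them, chosen uniformly. The party looks for a unique index whose plaintext is in its list. If it is a probe, it writes that index on the board. Averaged over codebooks, the index is correct with probability at least $\alpha-e^{-n\delta}$. Fix a codebook that does at least this well, and apply Fano's inequality and data processing. ∎

We now prove part b). Take a uniform plaintext and a sufficiently small $\delta>0$.

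If $R>G$, all probes send the messages of Lemma 3. The eavesdropper obtains a list of at most $e^{n(G+m\delta)}$ keys and decrypts $C$ with each of them.

If $\min\{R,R_0\}>\Gamma$, let $j$ attain the minimum defining $\Gamma$. The other probes send the messages of Lemma 3. The eavesdropper writes $\lfloor n\min\{R,R_0\}/\log2\rfloor$ low-order bits of $C$. Using the second list of Lemma 3, probe $j$ is left with at most

$$
N\exp\{n(\Gamma+m\delta-\min\{R,R_0\})+o(n)\}
$$

states, each of which determines one plaintext.

In both cases Lemma 4 applies with $\alpha\to1$. ∎

### F. Proof of Theorem 4

*Part a):* Choose $p_1,\dots,p_m$ and $R'$ with $R<R'<\Gamma$. Take the function $f$ of Appendix D for $N'=\lceil e^{nR'}\rceil$ plaintexts and $R_0=\infty$. Let $\epsilon=e^{-nE}$ be the bound in (18), and let $p_f$ be the law of $f(K)$.

For $p_f(a)>0$, store $a$ by drawing $K$ conditionally on $f(K)=a$. These laws have disjoint supports. Let $\rho(a,a')$ be the largest variational distance between the transcripts that a storage attack produces for $a$ and $a'$. A value of probability zero is deemed to produce a special transcript of its own. Then $\rho$ satisfies the triangle inequality.

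Consider the plaintexts $0$ and $y$ of the cipher. The eavesdropper announces $C=c$, and the probes run the best storage attack for the pair $(c,c-y)$. By (18), the two laws of $(C,T)$ are within distance $\epsilon$, and so are their $C$-marginals. Therefore

$$
\sum_cp_f(c)\,\rho(c,c-y)\le2\epsilon.
$$

Averaging over $y$, we find $c$ with $p_f(c)>0$ and $\frac1{N'}\sum_a\rho(c,a)\le2\epsilon$. At least $N'/2$ values of $a$ satisfy $\rho(c,a)\le4\epsilon$. For large $n$ we have $4\epsilon<1$, so these values have positive probability. They form a storage code with pairwise distances at most $8\epsilon$. Property 1 gives the claim.

*Part b):* Choose $0<\delta\le\min_jR_j$ with $C_{\rm st}+(m+2)\delta<R$. The products $\mathcal O_1\times\dots\times\mathcal O_m$ from Lemma 3 cover the compact set of all tuples $(p_1,\dots,p_m)$. Take a finite subcover with $M$ members, where $M$ does not depend on $n$.

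For any code and a uniform message, the types of the stored sequences lie in one member of the subcover with probability at least $1/M$. Let $j$ attain the minimum in $\Gamma$ for the tuple that defines this member. The other probes send the messages of Lemma 3.

Probe $j$ then has a list of at most $e^{n(C_{\rm st}+m\delta)}\le Ne^{-2n\delta}$ memory contents. The list contains the true contents with probability at least $1/M-o(1)$, and each entry belongs to at most one message. Lemma 4, whose proof applies unchanged to storage, gives $\liminf\Delta^{(n)}/n\ge\delta/M$. ∎
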